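# A short proof of strong convergence for two hybrid algorithms with a nonexpansive semigroup and a firmly nonexpansive resolvent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Wang proved strong convergence of an implicit and an explicit algorithm for a strongly monotone, Lipschitzian variational inequality in Hilbert space. The constraint set, assumed nonempty, consists of the common fixed points of a nonexpansive semigroup that also solve a mixed equilibrium problem with a firmly nonexpansive resolvent. We derive both theorems from one elementary lemma, which is proved in full. The argument works for any firmly nonexpansive mapping in place of the resolvent. The conditions on the step sizes and relaxation parameters are the original ones, while the averaging times need only tend to infinity.

**Keywords:** nonexpansive semigroup; firmly nonexpansive mapping; hybrid steepest descent; mixed equilibrium problem; variational inequality

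## 1 Introduction

In what follows $H\neq\{0\}$ is a real Hilbert space, the arrows $\to$ and $\rightharpoonup$ stand for norm and weak convergence, and $\operatorname{Fix}(T)$ is the fixed point set of a mapping $T$. Given $\varphi:H\to\mathbb R$ and $\Theta:H\times H\to\mathbb R$ with $\Theta(x,x)=0$, the mixed equilibrium problem asks for a point of

$$\Omega=\{x\in H:\ \Theta(x,z)+\varphi(z)-\varphi(x)\ge0\ \text{ for all } z\in H\}.$$

A nonexpansive semigroup is a family $\mathcal S=\{S(s):s\ge0\}$ of nonexpansive (that is, $1$-Lipschitzian) self-mappings of $H$ such that $S(0)=I$, $S(s+h)=S(s)S(h)$, and every orbit $s\mapsto S(s)x$ is continuous. We write $\operatorname{Fix}(\mathcal S)$ for its common fixed point set and

$$A_\tau x=\frac1\tau\int_0^\tau S(s)x\,ds,\qquad \tau>0,$$

for its ergodic means.

Let $F:H\to H$ be strongly monotone and Lipschitzian, and let $\Gamma\subset H$ be nonempty, closed and convex. The associated variational inequality is

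$$x^*\in\Gamma,\qquad \langle Fx^*,u-x^*\rangle\ge0\quad\text{for all }u\in\Gamma. \tag{1.1}$$

Yamada's hybrid steepest descent method [1] solves (1.1) over a fixed point set without projecting onto it. Ceng and Yao [2] treated mixed equilibrium problems through a resolvent $J_r$, and Yang, Yao, Liou and Chen [3] treated the case $\Gamma=\operatorname{Fix}(\mathcal S)$. For $\Gamma=\Omega\cap\operatorname{Fix}(\mathcal S)$, Jiang and Wang [4] studied the implicit scheme

$$x_t=A_{\gamma_t}(I-tF)Jx_t \tag{1.2}$$

and the explicit scheme

$$y_n=x_n-\lambda_nFx_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nA_{t_n}Jy_n,\qquad n\ge0, \tag{1.3}$$

where $J=J_r$ is assumed to be firmly nonexpansive. Their convergence proofs use the uniform ergodic lemma of Shimizu and Takahashi [5], a demiclosedness principle, a Minty-type argument for $\Theta$, Suzuki's lemma [6] and Xu's lemma [7]. The proof for (1.3) also invokes the result for (1.2).

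We know of no later proof devoted to these two theorems. The shortest existing method we know for schemes like (1.3) is that of Maingé [8], which separates two cases according to whether the error is eventually monotone. Saejung and Yotkaew [9] combined it with Xu's lemma into one statement on real sequences; recent lemmas in the same spirit are [10, Lemma 3.1] and [11, Lemma 2.2]. General convergence theorems for sequences of operators, with vanishing step sizes, are given in [12, 13]. Applied to (1.3), this method would remove Suzuki's lemma. It would still need a scalar convergence lemma, as well as ergodic and demiclosedness results to identify weak limits.

The aim of this paper is to prove Theorems 3.1 and 3.2 of [4] without these auxiliary results. There are two simplifications.

- One inequality for an affine function identifies weak limits as fixed points of both $J$ and $\mathcal S$. The resulting Lemma 2.1 serves both schemes.
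- For (1.3) we examine only the steps at which the squared error drops by less than a threshold that is $o(\lambda_n)$ but not summable. There are always infinitely many such steps, Lemma 2.1 applies along them, and all other steps reduce the error. No case distinction, scalar convergence lemma or estimate of $x_{n+1}-x_n$ is needed.

Both have classical sources. The averaging argument in Lemma 2.1 comes from nonlinear ergodic theory [14, 15], and the part concerning $J$ is the usual Hilbert space proof of Browder's demiclosedness principle. Comparing an iterate with the last exceptional step is Maingé's idea [8]. We combine it with a threshold of the kind found in the Abel–Dini theorem on divergent series.

The convergence proofs assume only textbook facts: the contraction principle, the basic properties of metric projections, closedness and convexity of fixed point sets of nonexpansive mappings, and the existence of weakly convergent subsequences of bounded sequences.

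## 2 Preliminaries

The following assumptions are in force in this section and in Theorems 3.1 and 3.2.

**(A1)** $J:H\to H$ is firmly nonexpansive: $\|Jx-Jy\|^2\le\langle Jx-Jy,x-y\rangle$ for all $x,y\in H$.

**(A2)** $\mathcal S$ is a nonexpansive semigroup on $H$, and $\Gamma:=\operatorname{Fix}(J)\cap\operatorname{Fix}(\mathcal S)\ne\emptyset$.

**(A3)** $F:H\to H$ satisfies, for some $\eta,\kappa>0$ and all $x,y\in H$,

$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad \|Fx-Fy\|\le\kappa\|x-y\|.$$

The mappings $J$ and $A_\tau$ are then nonexpansive and fix every point of the closed convex set $\Gamma$. Also $\eta\le\kappa$.

For $0<\lambda\le\eta/\kappa^2$ we have $1-2\lambda\eta+\lambda^2\kappa^2\le1-\lambda\eta\le(1-\lambda\eta/2)^2$. Expanding the square therefore gives the familiar estimate

$$\|(I-\lambda F)x-(I-\lambda F)y\|\le(1-\lambda\eta/2)\|x-y\|. \tag{2.1}$$

The solutions of (1.1) are the fixed points of the contraction $P_\Gamma(I-\lambda F)$, where $P_\Gamma$ is the metric projection. Hence (1.1) has exactly one solution $x^*$.

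**Normalization.** In the proofs of Lemma 2.1 and Theorems 3.1 and 3.2 we move the origin to $x^*$. That is, we replace $F$ by $F(\cdot+x^*)$ and each $T\in\{J\}\cup\mathcal S$ by $T(\cdot+x^*)-x^*$. This preserves the assumptions and the form of both schemes. With $x^*=0$ we have

$$\|S(s)x\|\le\|x\|,\qquad \|A_\tau x\|\le\|x\|,\qquad \|Jx\|^2+\|x-Jx\|^2\le\|x\|^2. \tag{2.2}$$

Putting $R=2\|F(0)\|/\eta$, we also get from (2.1) that

$$\|x-\lambda Fx\|\le(1-\lambda\eta/2)\|x\|+(\lambda\eta/2)R,\qquad 0<\lambda\le\eta/\kappa^2. \tag{2.3}$$

**Lemma 2.1** *Let $\{u_n\}$ and $\{v_n\}$ be bounded sequences in $H$, and let $\tau_n\to\infty$. If*

$$u_n-Ju_n\to0,\qquad u_n-A_{\tau_n}v_n\to0,\qquad \limsup_{n\to\infty}\langle Fu_n,u_n-x^*\rangle\le0,$$

*then $u_n\to x^*$.*

*Proof* Take $x^*=0$. The hypotheses pass to subsequences, and every subsequence of $\{u_n\}$ has a weakly convergent subsequence. So it suffices to treat the case $u_n\rightharpoonup w$. Then $A_{\tau_n}v_n\rightharpoonup w$ as well.

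Let $T$ be $J$ or some $S(h)$, and put

$$g(z)=\|z-Tw\|^2,\qquad \ell(z)=\|z-Tw\|^2-\|z-w\|^2.$$

The function $\ell$ is affine and continuous, hence weakly continuous. Since $\|Tz-Tw\|\le\|z-w\|$,

$$\ell(z)\le g(z)-g(Tz)\quad\text{for all }z\in H. \tag{2.4}$$

For $T=J$, take $z=u_n$. The right side of (2.4) tends to $0$, because $g$ is Lipschitzian on bounded sets. For $T=S(h)$, take $z=S(s)v_n$ and average over $0\le s\le\tau_n$. The left side is affine in $z$ and the right side telescopes, so

$$\ell(A_{\tau_n}v_n)\le\frac1{\tau_n}\Bigl(\int_0^h-\int_{\tau_n}^{\tau_n+h}\Bigr)g(S(s)v_n)\,ds\le\frac h{\tau_n}\bigl(\|v_n\|+\|Tw\|\bigr)^2\to0.$$

For either choice of $T$ we obtain $\|w-Tw\|^2=\ell(w)\le0$. Thus $w\in\Gamma$. Strong monotonicity and (1.1) now give

$$\eta\limsup_{n\to\infty}\|u_n\|^2\le\limsup_{n\to\infty}\langle Fu_n-F(0),u_n\rangle\le-\langle F(0),w\rangle\le0.\qquad\square$$

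## 3 Main results

We begin with the implicit scheme.

**Theorem 3.1** *Assume* (A1)–(A3). *Let $\gamma_t>0$ for $0<t<\eta/\kappa^2$, with $\gamma_t\to\infty$ as $t\to0^+$. Then* (1.2) *has a unique solution $x_t$ for each such $t$. As $t\to0^+$, the net $\{x_t\}$ converges strongly to the unique solution $x^*$ of* (1.1).

*Proof* By (2.1), the mapping $A_{\gamma_t}(I-tF)J$ is a contraction, so $x_t$ exists and is unique. Take $x^*=0$, and put $u_t=Jx_t$ and $v_t=u_t-tFu_t$, so that $x_t=A_{\gamma_t}v_t$.

*Step 1: boundedness.* By (2.2) and (2.3),

$$\|u_t\|\le\|x_t\|\le\|v_t\|\le(1-t\eta/2)\|u_t\|+(t\eta/2)R.$$

Hence all three norms are at most $R$, and $\{Fu_t\}$ is bounded.

*Step 2: convergence.* By (2.2), $\|u_t\|^2+\|x_t-u_t\|^2\le\|x_t\|^2\le\|u_t-tFu_t\|^2$. Expanding the last term, we get

$$\|x_t-u_t\|^2+2t\langle Fu_t,u_t\rangle\le t^2\|Fu_t\|^2. \tag{3.1}$$

Letting $t\to0^+$ gives $u_t-A_{\gamma_t}v_t=u_t-x_t\to0$, and therefore $\|u_t-Ju_t\|\le\|x_t-u_t\|\to0$. Dividing (3.1) by $t$ gives $\limsup_{t\to0^+}\langle Fu_t,u_t\rangle\le0$. Lemma 2.1 thus applies along every sequence of parameters tending to $0$. It yields $u_t\to0$, and so $x_t\to0$. $\square$

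The proof for the explicit scheme is independent of Theorem 3.1.

**Theorem 3.2** *Assume* (A1)–(A3). *Let $\lambda_n>0$, $t_n>0$ and $\alpha_n\in[0,1]$ satisfy*

(i) $\limsup_n\lambda_n<\eta/\kappa^2$ *and* $\sum_n\lambda_n=\infty$;

(ii) $t_n\to\infty$;

(iii) $0<\liminf_n\alpha_n\le\limsup_n\alpha_n<1$.

*For any $x_0\in H$, the sequences $\{x_n\}$ and $\{y_n\}$ given by* (1.3) *both converge strongly to the unique solution $x^*$ of* (1.1) *if and only if $\lambda_nFx_n\to0$.*

*Proof* The condition is necessary because $\lambda_nFx_n=x_n-y_n$. Assume that it holds, and take $x^*=0$.

*Step 1: the basic estimate.* Put

$$D_n=\alpha_n\|y_n-Jy_n\|^2+\alpha_n(1-\alpha_n)\|y_n-A_{t_n}Jy_n\|^2.$$

Expanding the square and using (2.2), we find

$$\begin{aligned}\|x_{n+1}\|^2&=(1-\alpha_n)\|y_n\|^2+\alpha_n\|A_{t_n}Jy_n\|^2-\alpha_n(1-\alpha_n)\|y_n-A_{t_n}Jy_n\|^2\\ &\le\|y_n\|^2-D_n.\end{aligned} \tag{3.2}$$

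By (i) and (2.3), it follows that $\|x_{n+1}\|\le\|y_n\|\le\max\{\|x_n\|,R\}$ for all large $n$. Hence $\{x_n\}$, $\{y_n\}$, $\{Jy_n\}$ and $\{Fx_n\}$ are bounded.

*Step 2: convergence along the steps of small decrease.* Let $\delta_n=(\lambda_0+\dots+\lambda_n)^{-1/2}$. Then $\delta_n$ decreases to $0$, while $\sum_{k\le n}\lambda_k\delta_k\ge1/\delta_n\to\infty$. Consequently the set

$$N=\{n:\ \|x_n\|^2-\|x_{n+1}\|^2<\lambda_n\delta_n\}$$

is infinite, for otherwise $\|x_n\|^2$ would eventually be negative. For $n\in N$, substituting $y_n=x_n-\lambda_nFx_n$ in (3.2) gives

$$D_n+2\lambda_n\langle Fx_n,x_n\rangle\le\lambda_n\bigl(\delta_n+\|\lambda_nFx_n\|\,\|Fx_n\|\bigr). \tag{3.3}$$

The factor in parentheses tends to $0$.

For the rest of this step, let $n\to\infty$ within $N$. Dividing (3.3) by $\lambda_n$ gives $\limsup\langle Fx_n,x_n\rangle\le0$. Since $\{\lambda_n\}$ is bounded and $\langle\lambda_nFx_n,x_n\rangle\to0$, (3.3) also gives $D_n\to0$. By (iii) and $x_n-y_n\to0$, this implies

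$$x_n-Jx_n\to0,\qquad x_n-A_{t_n}Jy_n\to0.$$

Lemma 2.1, with $u_n=x_n$, $v_n=Jy_n$ and $\tau_n=t_n$, shows that $x_n\to0$ along $N$. Hence $y_n\to0$ along $N$.

*Step 3: convergence of the whole sequence.* For $n>\min N$, let $m(n)$ be the largest element of $N$ that is less than $n$. Since $N$ is infinite, $m(n)\to\infty$. We have $\|x_{k+1}\|\le\|x_k\|$ whenever $k\notin N$, so

$$\|x_n\|\le\|x_{m(n)+1}\|\le\|y_{m(n)}\|\to0.$$

Finally, $y_n=x_n-\lambda_nFx_n\to0$. $\square$

We now specialize to mixed equilibrium problems. For $r>0$, a mapping $\xi:H\times H\to H$ and a differentiable function $K:H\to\mathbb R$, the resolvent used in [2, 4] is

$$J_r(x)=\Bigl\{y\in H:\ \Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),\xi(z,y)\rangle\ge0\ \text{ for all }z\in H\Bigr\}. \tag{3.4}$$

**Corollary 3.3** *Let $\mathcal S$ be a nonexpansive semigroup on $H$ with $\Omega\cap\operatorname{Fix}(\mathcal S)\ne\emptyset$, and let $F$ satisfy* (A3). *Suppose, as in* [4], *that* (3.4) *defines a firmly nonexpansive mapping $J_r:H\to H$. Then Theorems* 3.1 *and* 3.2 *hold with $J=J_r$ and $\Gamma=\Omega\cap\operatorname{Fix}(\mathcal S)$.*

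*Proof* For $y=x$ the inner product in (3.4) vanishes. Hence $J_rx=x$ if and only if $x\in\Omega$. $\square$

Every hypothesis used here is assumed in [4], so Corollary 3.3 contains both Theorem 3.1 and Theorem 3.2 of that paper. We have not used its assumptions that $t\mapsto\gamma_t$ is continuous, that $t_{n+1}/t_n\to1$, or that $\eta<\kappa$. Nor have we used its structural conditions on $\Theta$, $\varphi$, $\xi$ and $K$. The following remark, on which nothing above depends, explains what those conditions amount to.

**Remark 3.4** The structural conditions of [4] include the following.

- $\varphi$ is convex. The bifunction $\Theta$ is upper semicontinuous in its first variable, convex in its second, and monotone: $\Theta(x,y)+\Theta(y,x)\le0$.
- $\xi$ is antisymmetric and affine in its first variable, and $\|\xi(x,y)\|\le\mu\|x-y\|$.
- $K(y)-K(x)-\langle K'(x),\xi(y,x)\rangle\ge\frac\sigma2\|y-x\|^2$ with $\sigma>0$. The derivative $K'$ is $\nu$-Lipschitzian with $\mu\nu\le\sigma$, and it is sequentially weak-to-norm continuous.

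These conditions force $\dim H<\infty$, and they imply the hypothesis on $J_r$ in Corollary 3.3.

Indeed, $\xi(y,x)=L_x(y-x)$ with $L_x$ linear and $\|L_x\|\le\mu$. For each $z$, the vector $L_xz=\xi(z,x)-\xi(0,x)$ is a bounded affine function of $x$, so $L_x=L$ is independent of $x$. The function $y\mapsto K(y)-\langle L^*K'(x),y\rangle$ attains its minimum at $x$, whence $L^*K'(x)=K'(x)$.

It follows that $d=K'(y)-K'(x)$ satisfies $\|d\|=\|L^*d\|\le\sigma\|y-x\|$. Adding the convexity inequalities for $(x,y)$ and $(y,x)$ gives $\langle d,y-x\rangle\ge\sigma\|y-x\|^2$. Therefore $d=\sigma(y-x)$. Weak-to-norm continuity of $K'$ now excludes infinite orthonormal sequences, so $\dim H<\infty$. In particular, real-valued convex functions on $H$ are continuous.

The inequality in (3.4) becomes

$$G(y,z)+\langle y-x,z-y\rangle\ge0,\qquad G(y,z)=\frac r\sigma\bigl(\Theta(y,z)+\varphi(z)-\varphi(y)\bigr).$$

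Here $G$ is monotone, zero on the diagonal, upper semicontinuous in $y$, and convex and lower semicontinuous in $z$. For every such $G$ on any real Hilbert space, the resolvent defined by this inequality is everywhere defined, single-valued and firmly nonexpansive [16, Lemma 2.12]. This proves the claim. It also shows that Theorems 3.1 and 3.2 apply to these equilibrium resolvents in infinite dimensions.

## References

1. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. North-Holland, Amsterdam (2001)
2. Ceng, LC, Yao, JC: A hybrid iterative scheme for mixed equilibrium problems and fixed point problems. J. Comput. Appl. Math. **214**, 186-201 (2008)
3. Yang, P, Yao, Y, Liou, Y-C, Chen, R: Hybrid algorithms of nonexpansive semigroups for variational inequalities. J. Appl. Math. **2012**, Article ID 634927 (2012)
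4. Jiang, Q, Wang, J: Hybrid algorithms of nonexpansive semigroups for mixed equilibrium problems, variational inequalities, and fixed point problems. J. Inequal. Appl. **2014**, 174 (2014)
5. Shimizu, T, Takahashi, W: Strong convergence to common fixed points of families of nonexpansive mappings. J. Math. Anal. Appl. **211**, 71-83 (1997)
6. Suzuki, T: Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals. J. Math. Anal. Appl. **305**, 227-239 (2005)
7. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. (2) **66**, 240-256 (2002)
8. Maingé, P-E: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
9. Saejung, S, Yotkaew, P: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742-750 (2012)
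10. Barros, P, Guigues, V, Behling, R, Santos, L-R: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
11. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
12. Aoyama, K, Kohsaka, F: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
13. Cegielski, A, Reich, S, Zalas, R: Regular sequences of quasi-nonexpansive operators and their applications. arXiv:1710.00534 (2017)
14. Baillon, J-B: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A-B **280**, A1511-A1514 (1975)
15. Brézis, H, Browder, FE: Nonlinear ergodic theorems. Bull. Am. Math. Soc. **82**, 959-961 (1976)
16. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
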